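\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\DeclareMathOperator{\prox}{prox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\def\RT{\texttt{ReTune}}
\def\Id{\mathrm{Id}}
\def\Ch{\mathrm{Ch}}
\def\gR{g^{\mathrm{R}}}

\title{How many restarts does it take to learn a contractive operator?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \RT\ procedure trains a block of $K$ unrolled iterations by restarting it $T$ times and differentiating the last pass. Its guarantees assume that the block is a contraction, although the step-sizes, which decide this property, may themselves be learned. We ask whether training with restarts produces a contraction, and we answer the question for forward-backward iterations on linear Gaussian inverse problems. First, we show that \RT\ converges to the reciprocals of the Gauss--Tur\'an nodes of a spectral weight. Second, for the weight $s^a(1-s)^b$, we prove that the learned block is contractive at every noise level if and only if $b\le a$, whatever $K$ and $T$ are. Third, we estimate the learned Lipschitz constant uniformly in the depth, the number of restarts and the condition number $\kappa$. When $b>a$ and $K=o(\sqrt\kappa)$, contraction sets in at $T\sim(b-a)\kappa\log\kappa/(4K^2)$. At fixed depth, this threshold only depends on the behavior of the weight at the two edges of the spectrum. For square Gaussian matrices and for motion blur, replacing the zero initialization by the back-projection moves the problem from the first regime to the second.
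\end{abstract}

\section{Introduction}
An unrolled reconstruction scheme is trained for a fixed number of iterations, and it often deteriorates when it is run for longer \cite{gilton}. The \RT\ procedure of Davy, Brice\~no-Arias and Pustelnik \cite{retune} links unrolling to equilibrium learning by repeating a short block. Its analysis requires this block to be a contraction \cite[Assumption~1]{retune}. However, step-sizes are among the parameters that \RT\ is used to learn, under a mere positivity constraint. One may hope that the restarts enforce contraction by themselves, since an expansive block is penalized $T$ times. This work determines when this is so.

\medskip\noindent\textbf{Restarted formulation --} To minimize an energy $f+g$, consider the block
\begin{equation}\label{eq:block}
\Phi_K(\cdot,\theta)=\varphi_K\circ\dots\circ\varphi_1,\qquad \varphi_k=\prox_{\tau_kg}\circ(\Id-\tau_k\nabla f),\qquad \tau_k=e^{\theta_k},
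\end{equation}
and its restarts $x_{Kt}=\Phi_K(x_{K(t-1)},\theta)$. For a loss $\mathcal L$, \RT\ iterates
\begin{equation}\label{eq:retune}
\theta^{[\ell+1]}=\theta^{[\ell]}-\eta\,\gR(\theta^{[\ell]}),\qquad
\gR(\theta)=\partial_x\mathcal L(x_{KT})^\top\partial_\theta\Phi_K(x_{K(T-1)},\cdot)(\theta).
\end{equation}

\noindent\textbf{Limitations of the equilibrium analysis --} If the block is $\delta$-Lipschitz with $\delta<1$, then \cite[Theorem~2]{retune} compares $\gR$ with the gradient at equilibrium, the effect of a finite $T$ being of order $\delta^T$. For a convex energy, the equilibrium does not depend on the step-sizes, so that the exact and Jacobian-free \cite{jfb} gradients with respect to them vanish. The step-sizes are therefore driven entirely by the term that this comparison treats as an error. Other bounds on truncated differentiation \cite{shaban,onestep} also take contraction as given.

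\medskip\noindent\textbf{State-of-the-art --} On quadratic energies, the step-sizes with the best worst-case rate are the Chebyshev steps of Young \cite{young}. Takabe and Wadayama \cite{takabe} observed numerically that trained step-sizes resemble them. Minimizing the average error of a single pass leads to orthogonal polynomials \cite{pedregosa}, with rates governed by the edges of the spectrum \cite{cunha}. These works correspond to $T=\infty$ and $T=1$. We know of no result on the contraction of the learned block in between.

For finite $T$, we shall meet the polynomials of least $L^{2T}$ norm, whose zeros are the nodes of Tur\'an's quadrature \cite{turan}. The issue is where they attain their maximal modulus on $[0,1]$. For the weight $s^a(1-s)^b$ with $a>0$ and $T=1$, it is at $0$ exactly when $a\ge b$ \cite[Theorem~7.32.1]{szego}. For other $L^q$ norms, the closest result we know is due to Arestov and Deikalova \cite{arestov}, whose generalized translation argument gives this property when $a>b+1$ and $b\ge-1/2$. Weighted $L^q$ polynomial inequalities are classical for a fixed exponent \cite{nevai,mastroianni}, whereas counting restarts requires their sharp dependence on $q=2T$.

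\medskip\noindent\textbf{Contributions and organization of the paper --} In Section~\ref{sec:basics}, we reduce the learning problem to a polynomial one.

In Section~\ref{sec:main}, we identify the limit of \RT\ (Theorem~\ref{th:conv}). We then extend the endpoint property to the optimal range $a\ge b$ for every $T$, which gives an exact criterion for contraction (Theorem~\ref{th:exact}). Next, we estimate the learned Lipschitz constant uniformly in all parameters (Theorem~\ref{th:law}). This yields the number of restarts needed during training, and the number that can be afforded at inference when there were too few. Irregular spectra are treated at fixed depth (Theorem~\ref{th:rough}).

In Section~\ref{sec:examples}, we apply these results to two forward models, including the blur used in \cite{retune}.

\section{Basics of learned step-sizes}\label{sec:basics}
\subsection{From the inverse problem to a polynomial problem}
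\textbf{Forward model and energy --} Let $y=A\overline x+\nu$, where $A$, $\overline x\sim\mathcal N(0,\Id_n)$ and $\nu\sim\mathcal N(0,\mu\Id)$ are independent and $\mu>0$. The matrix $A$ may be deterministic or random, and $\|A\|\le1$. We set $S=A^\top A$ and denote by $\rho$ the expected empirical distribution of its eigenvalues. We take
\[
f(x)=\tfrac12\|Ax-y\|^2,\qquad g(x)=\tfrac\mu2\|x\|^2,\qquad \kappa=1+1/\mu .
\]
The minimizer $\widehat x=(S+\mu\Id)^{-1}A^\top y$ equals $\mathbb E[\overline x\,|\,A,y]$, and its covariance given $A$ is $S(S+\mu\Id)^{-1}$. With $z_k=1/\tau_k$, the block \eqref{eq:block} satisfies
\begin{equation}\label{eq:p}
\Phi_K(x,\theta)-\widehat x=p_\theta(S)(x-\widehat x),\qquad p_\theta(s)=\prod_{k=1}^K\frac{z_k-s}{z_k+\mu}.
\end{equation}

\noindent\textbf{Initialization and loss --} We consider initializations such that $\widehat x-x_0=r(S)\widehat x$, with $r$ continuous. The choice $x_0=0$ gives $r=1$. The back-projection $x_0=A^\top y/(1+\mu)$ gives $r(s)=(1-s)/(1+\mu)$. We use the population loss $\mathcal L(x)=\frac1{2n}\mathbb E\|x-\overline x\|^2$, so that $\gR$ is the expectation of the per-sample update. Since $\widehat x$ is a conditional mean, the excess risk after $t$ restarts is
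\begin{equation}\label{eq:risk}
\mathcal R_t(\theta):=\mathcal L(x_{Kt})-\mathcal L(\widehat x)=\frac12\int_{[0,1]} p_\theta(s)^{2t}\,\frac{dw(s)}{s+\mu},\qquad dw(s):=s\,r(s)^2\,d\rho(s).
\end{equation}
We call $w$ the \emph{spectral weight}, and we use the same letter for its density when it has one. For the two initializations above, $w$ depends on $\mu$ only through a constant factor. We always assume that its support contains more than $K$ points.

\subsection{Tur\'an polynomials}
By strict convexity, $\int P^{2T}dw$ has a unique minimizer among the real monic polynomials of degree $K$. From now on, $P$ denotes this minimizer and $\|P\|=\max_{[0,1]}|P|$. The following facts are classical.

\begin{lemma}\label{lem:turan}
$P$ is the only monic polynomial of degree $K$ such that
\begin{equation}\label{eq:orth}
\int P^{2T-1}Q\,dw=0\qquad\text{whenever }\deg Q<K.
\end{equation}
Its zeros are simple and lie in $]0,1[$. If $c\in\mathbb R\,\setminus\,]0,1[$ and $\int|s-c|^{-1}dw<\infty$, then
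\begin{equation}\label{eq:chris}
\Big(\frac{Q(c)}{P(c)}\Big)^{2T}\int\frac{P^{2T}}{|s-c|}\,dw\le\int\frac{Q^{2T}}{|s-c|}\,dw\qquad\text{whenever }\deg Q\le K.
\end{equation}
\end{lemma}
\begin{proof}
Equation \eqref{eq:orth} is the optimality condition. If $P$ changed sign fewer than $K$ times in $]0,1[$, the polynomial $Q$ with simple zeros at these points would contradict it. Finally, set $t=Q(c)/P(c)$. Applying \eqref{eq:orth} to $(Q-tP)/(s-c)$ gives
\[
t\int \frac{P^{2T}}{|s-c|}\,dw=\int \frac{P^{2T-1}Q}{|s-c|}\,dw,
\]
and H\"older's inequality yields \eqref{eq:chris}.
\end{proof}
If the density $w$ is absolutely continuous and vanishes at $0$ and $1$, then \eqref{eq:orth} with $Q=P'$ gives
\begin{equation}\label{eq:balance}
\int_0^1P^{2T}w'\,ds=0.
\end{equation}
This identity balances the two edges of the spectrum, and it does so in the same way for all $K$ and $T$.

\section{Contraction of the learned block}\label{sec:main}
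\subsection{Limit of the algorithmic scheme}
\begin{theorem}\label{th:conv}
Suppose that the initial step-sizes are pairwise distinct. For every sufficiently small $\eta>0$, the step-sizes generated by \eqref{eq:retune} converge to the reciprocals of the zeros of $P$, and $p_{\theta^{[\ell]}}\to P/P(-\mu)$. This limit minimizes $\mathcal R_T$ globally.
\end{theorem}
\begin{proof}
By \eqref{eq:p},
\[
\partial_{\theta_k}\Phi_K(x_{K(T-1)},\cdot)(\theta)=(\partial_{\theta_k}p_\theta)(S)\,p_\theta(S)^{T-1}(x_0-\widehat x),
\]
which is $1/T$ times the total derivative of $x_{KT}$. Hence $\gR=\nabla\mathcal R_T/T$. From \eqref{eq:risk} we get
\begin{align}
\gR_k&=\frac{z_k}{z_k+\mu}\int\frac{p_\theta^{2T}}{s-z_k}\,dw,\label{eq:gk}\\
\gR_j-\gR_k&=\frac{z_j-z_k}{(z_j+\mu)(z_k+\mu)}\int\frac{(z_jz_k+\mu s)\,p_\theta^{2T}}{(s-z_j)(s-z_k)}\,dw,\label{eq:gap}
\end{align}
where the integrands are polynomials. The update reads $z_k\leftarrow z_k\exp(\eta\gR_k)$.

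Let $Z=\max\{2,z_1^{[0]},\dots,z_K^{[0]}\}$. The integral in \eqref{eq:gk} is continuous in $z\in[0,Z]^K$, negative if $z_k\ge1$ and positive if $z_k=0$. It is thus positive for $z_k\le2\zeta$, for some $0<\zeta<\min\{1/2,z_1^{[0]},\dots,z_K^{[0]}\}$. The box $[\zeta,Z]^K$ is then invariant as soon as $\eta|\gR_k|\le\log2$ on it for every $k$.

By \eqref{eq:gap}, an update multiplies $\log(z_j/z_k)$ by $1+\eta c_{jk}(z)$, where $c_{jk}$ is continuous on the box and positive when $z_j=z_k$. Hence $c_{jk}>0$ when $|\log(z_j/z_k)|\le d$, for some $d>0$. If $\eta|c_{jk}|\le1/2$, then $\log(z_j/z_k)$ keeps its sign, and its modulus never falls below the minimum of $d/2$ and its initial value.

For small $\eta$, the descent lemma shows that $\gR$ vanishes at every cluster point. The $z_k$ are distinct there, so the polynomials $p_\theta/(s-z_k)$ span those of degree less than $K$. Thus \eqref{eq:gk} gives \eqref{eq:orth}, and the $z_k$ are the zeros of $P$, arranged in the initial order. Global optimality is \eqref{eq:chris} with $c=-\mu$.
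\end{proof}
In the sequel, $z_1,\dots,z_K$ are the zeros of $P$, and $\mathcal R_t$ is evaluated at the learned parameters. When $w$ has support $[0,1]$, the smallest Lipschitz constant of the learned block that is valid for almost every $A$ is
\begin{equation}\label{eq:delta}
\delta_{K,T}=\frac{\|P\|}{|P(-\mu)|}.
\end{equation}
If $\delta_{K,T}<1$, the learned block satisfies \cite[Assumption~1]{retune}. If $\delta_{K,T}>1$, then $\mathcal R_t\to\infty$ as $t\to\infty$ by \eqref{eq:risk}.

\subsection{An exact criterion}
\begin{theorem}\label{th:exact}
Let $w(s)$ be proportional to $s^a(1-s)^b$, with $a>0$ and $b>-1$. For all $K,T\ge1$, we have $\|P\|=\max\{|P(0)|,|P(1)|\}$, and $|P(0)|-|P(1)|$ has the sign of $a-b$. Consequently:
\begin{enumerate}
\item if $b\le a$, then $\delta_{K,T}=\prod_k\frac{z_k}{z_k+\mu}<1$ for every $\mu>0$;
\item if $b>a$, then $\delta_{K,T}=\prod_k\frac{1-z_k}{z_k+\mu}$, and there is $\mu_{K,T}>0$ such that $\delta_{K,T}>1$ exactly when $\mu<\mu_{K,T}$.
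\end{enumerate}
\end{theorem}
In the first case no restart is needed. In the second, no fixed depth and number of restarts work for all noise levels.

The proof uses the following theorem of Gasper \cite{gasper}. Let $\alpha\ge\beta>-1$ with $\alpha+\beta\ge0$, and let $(R_j)_{j\ge0}$ be the orthogonal polynomials of $m(s)=s^\alpha(1-s)^\beta$ on $[0,1]$, normalized by $R_j(0)=1$. For all $\xi,s\in\,]0,1[$, there is a probability measure $\pi_{\xi,s}$ on $[0,1]$ such that $R_j(\xi)R_j(s)=\int R_j\,d\pi_{\xi,s}$ for every $j$.

Define the linear operator $\mathcal T_\xi$ on polynomials by $\mathcal T_\xi R_j=R_j(\xi)R_j$. It is symmetric in $L^2(m)$ and does not raise the degree. By Jensen's inequality, it satisfies
\begin{equation}\label{eq:transl}
\mathcal T_\xi P(0)=P(\xi),\qquad(\mathcal T_\xi P)^{2T}\le\mathcal T_\xi(P^{2T})\ \text{ on }[0,1].
\end{equation}
The argument of \cite{arestov} uses the operator associated with $w/s$, which needs $a\ge b+1$. We instead use the one associated with $w/(s(1-s))$, and we cancel the resulting error term with \eqref{eq:balance}.

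\begin{proof}
Both consequences follow from the first assertion and \eqref{eq:delta}. To prove the first assertion, we may assume that $a\ge b$, by the reflection $s\mapsto1-s$.

\emph{Step 1: the endpoints.} We follow Markov's argument for the monotonicity of zeros (see \cite[Section~6.12]{szego} and, for $L^q$ norms, \cite{kroo}). For $t\in[b,a]$, the zeros associated with $w_t=s^a(1-s)^t$ solve the equations $F_k:=\int P^{2T}(s-z_k)^{-1}w_t\,ds=0$. At the solution, \eqref{eq:orth} gives $\partial_{z_j}F_k=0$ for $j\ne k$, while
\[
\partial_{z_k}F_k=-(2T-1)\int\frac{P^{2T}w_t}{(s-z_k)^2}\,ds<0,\qquad
\partial_tF_k=\int P^{2T}\,\frac{\log(1-s)-\log(1-z_k)}{s-z_k}\,w_t\,ds<0 .
\]
By the implicit function theorem and uniqueness, each $z_k$ is strictly decreasing in $t$. So is $|P(0)/P(1)|=\prod_kz_k/(1-z_k)$, which equals $1$ at $t=a$ by symmetry. Hence $|P(0)|\ge|P(1)|$, with equality exactly when $a=b$.

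It remains to show that $|P(\xi)|\le|P(0)|$ for $\xi\in\,]0,1[$. By \eqref{eq:chris}, this holds if there is a polynomial $Q$ such that
\begin{equation}\label{eq:goal}
\deg Q\le K,\qquad Q(0)=P(\xi),\qquad\int Q^{2T}\frac ws\,ds\le\int P^{2T}\frac ws\,ds .
\end{equation}

\emph{Step 2: the case $a\ge2$.} We take $Q=\mathcal T_\xi P$. If $b\le0$, we choose $(\alpha,\beta)=(a-1,b)$, so that $m=w/s$. Then \eqref{eq:goal} follows from \eqref{eq:transl}, symmetry and $\mathcal T_\xi1=1$.

If $b>0$, we choose $(\alpha,\beta)=(a-1,b-1)$. Then
\[
R_1(s)=1-\frac{a+b}{a}\,s,\qquad w'=aR_1m,\qquad\frac ws=\frac{b+aR_1}{a+b}\,m,
\]
and \eqref{eq:balance} says that $\int P^{2T}R_1m\,ds=0$. By \eqref{eq:transl} and symmetry,
\[
\int Q^{2T}\frac ws\,ds\le\int P^{2T}\,\frac{b+aR_1(\xi)R_1}{a+b}\,m\,ds=\int P^{2T}\,\frac{b+aR_1}{a+b}\,m\,ds=\int P^{2T}\frac ws\,ds .
\]

\emph{Step 3: the case $a<2$.} Suppose that $\|P\|=|P(\xi)|>|P(0)|\ge|P(1)|$. Then $P'(\xi)=0$, and $G=P(\xi)^{2T}-P^{2T}$ is nonnegative on $[0,1]$ with $G(\xi)=G'(\xi)=0$. Let $\lambda$ be an affine function, positive on $]0,1[$, such that $u=\lambda w$ vanishes at $0$ and $1$. We apply \eqref{eq:orth} to $\lambda P'/(s-\xi)$ and integrate by parts, which gives
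\[
\int_0^1G(s)\,\Big(\frac{u(s)}{s-\xi}\Big)'ds=0.
\]
The derivative is negative near $\xi$, so it is positive somewhere else. In other words,
\begin{equation}\label{eq:star}
(s_*-\xi)\,u'(s_*)/u(s_*)>1\qquad\text{for some }s_*\in\,]0,1[.
\end{equation}
We reach a contradiction in each of three cases.

(i) Suppose that $b\le0$ or $\xi\le a/(a+b+1)$. We take $\lambda=1-s$, so that $u'/u=a/s-(b+1)/(1-s)$. If $s_*<\xi$, the left-hand side of \eqref{eq:star} is less than $1$ when $b\le0$, and negative when $\xi\le a/(a+b+1)$. Hence $s_*>\xi$. With $\sigma=\xi/s_*$ and $H=(b+1)\xi/(1-\xi)$, we obtain $(1-\sigma)(a-H/\sigma)>1$. This forces $a>1$, $\sigma<(a-1)/a<1/2$ and $H<\sigma(a-1)<(a-1)/2$. Since $e^x\le(1+x)^2$ on $[0,1]$,
\begin{equation}\label{eq:xi}
(1-\xi)^{-b-1}\le e^H\le\Big(\frac{a+1}2\Big)^2 .
\end{equation}
The critical point $\xi$ lies between two zeros of $P$, so $P$ has a zero $z\in\,]0,\xi[$. Define
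\[
Q(v)=(1-v)\,\frac{\xi-z}{s-z}\,P(s),\qquad s=\xi+(1-\xi)v .
\]
This polynomial has degree $K$, and $Q(0)=P(\xi)$. For $v\in[0,1]$, let $t=v/s\in[0,1]$. Then $|Q(v)|\le(1-v)(\xi/s)|P(s)|=(1-t)|P(s)|$, so that
\[
\int_0^1Q(v)^{2T}v^{a-1}(1-v)^b\,dv\le(1-\xi)^{-b-1}\int_\xi^1(1-t)^2t^{a-1}\,P(s)^{2T}s^{a-1}(1-s)^b\,ds .
\]
The function $(1-t)^2t^{a-1}$ is maximal at $1-t=2/(a+1)$, hence at most $(2/(a+1))^2$. Together with \eqref{eq:xi}, this proves \eqref{eq:goal}, a contradiction.

(ii) Suppose that $b>0$ and $1-\xi\le b/(a+b+1)$. Case (i) did not use $b\le a$, and here $0<b<2$. It thus applies after reflection and gives $|P(\xi)|\le|P(1)|$, a contradiction.

(iii) Otherwise, $b>0$ and $a/(a+b+1)<\xi<(a+1)/(a+b+1)$. Then $u'(\xi)$ is negative for $\lambda=1-s$ and positive for $\lambda=s$, so it vanishes for a convex combination of the two. The corresponding $u$ is log-concave, hence $(s-\xi)u'(s)\le0$ for all $s$. This contradicts \eqref{eq:star}.
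\end{proof}

\subsection{Number of restarts}\label{sec:number}
We now quantify Theorem~\ref{th:exact}, and we allow a smooth factor in the weight.
\begin{assumption}\label{ass:smooth}
$w(s)=s^a(1-s)^bh(s)$, where $a,b>0$ and $h\in\mathcal C^2([0,1])$ is positive.
\end{assumption}
In this subsection, constants depend only on $(a,b,h)$ unless stated otherwise, including those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$. Let $\Ch_K$ be the Chebyshev polynomial of the first kind, and set
\[
N=K^2T,\qquad\gamma_K=\gamma_K(\mu)=\log\Ch_K(1+2\mu)=\log\cosh\big(2K\operatorname{arsinh}\sqrt\mu\big).
\]
The best Lipschitz constant over all step-sizes is $e^{-\gamma_K}$ \cite{young}. Since $\Ch_K$ has real zeros, $\gamma_K$ is concave in $\mu$, and $\gamma_K\le2K^2\mu$.

\begin{theorem}\label{th:law}
Under Assumption~\ref{ass:smooth}, uniformly in $K,T\ge1$ and $\mu>0$,
\begin{equation}\label{eq:law}
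2T\log\delta_{K,T}=\max\{b-a,0\}\log N-2T\gamma_K+O\big(\log(2+N\mu)\big).
\end{equation}
Moreover, if $b<a$, there is a constant $T_0$ such that $\delta_{K,T}<1$ for all $T\ge T_0$, $K\ge1$ and $\mu>0$.
\end{theorem}
Thus $\delta_{K,T}$ tends to the Chebyshev value as $T\to\infty$. However, if $b>a$, then $\delta_{K,T}^T\asymp(K^2T)^{(b-a)/2}$ as long as $K^2T\mu\le1$. In this range, the factor $\delta^T$, which the analysis in \cite{retune} needs to be small, grows polynomially with both the depth and the number of restarts.

\begin{proof}
We use Lemmas~\ref{lem:nik} and~\ref{lem:test} of the Appendix. Let $m=w/(s(1-s))$ and
\[
I_0=\int P^{2T}\frac ws\,ds,\qquad I_1=\int P^{2T}\frac w{1-s}\,ds,\qquad I=I_0+I_1=\int P^{2T}m\,ds .
\]

\emph{Step 1: the endpoints.} By \eqref{eq:balance}, $|aI_0-bI_1|=|\int P^{2T}wh'/h\,ds|\lesssim\min\{I_0,I_1\}$. Hence $I_0\asymp I_1\asymp I$. Lemma~\ref{lem:nik} gives $P(0)^{2T}\lesssim N^aI$. Conversely, \eqref{eq:chris} with $c=0$ and the polynomial of Lemma~\ref{lem:test} for $(\alpha,\varepsilon)=(a,1/2)$ gives $I_0\lesssim N^{-a}P(0)^{2T}$. The same argument applies at $1$, so that
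\begin{equation}\label{eq:ends}
P(0)^{2T}\asymp N^aI,\qquad P(1)^{2T}\asymp N^bI .
\end{equation}

\emph{Step 2: the interior.} Suppose that $\|P\|=|P(\xi)|$ with $0<\xi\le1/2$. Set $G=P(\xi)^{2T}-P^{2T}$ and $D(s)=(w(s)-w(\xi))/(s-\xi)$. As in the previous proof, $\int G\cdot(w/(s-\xi))'\,ds=0$. Hence $\int GD'\,ds=w(\xi)\int G\,(s-\xi)^{-2}ds\ge0$. Since $\int D'\,ds=-m(\xi)$, this reads
\[
P(\xi)^{2T}m(\xi)\le\int P(s)^{2T}\,\frac{w(s)-w(\xi)-w'(s)(s-\xi)}{(s-\xi)^2}\,ds .
\]
The fraction is at most $Cm(s)/\xi$. Indeed, if $|s-\xi|\ge\xi/2$, we drop $-w(\xi)$ and use $|w'|\lesssim m$ and $w\le sm\le3|s-\xi|m$. If $|s-\xi|\le\xi/2$, we use Taylor's formula, with $|w''|\lesssim\xi^{a-2}$ and $m\asymp\xi^{a-1}$ on this interval. Therefore $P(\xi)^{2T}\lesssim\xi^{-a}I$.

Since $P$ vanishes in $]0,\xi[$, Markov's inequality $\|P'\|\le2K^2\|P\|$ gives $\xi\ge1/(2K^2)$. By \eqref{eq:ends}, $\|P\|^{2T}\lesssim T^{-a}P(0)^{2T}$. Likewise, a maximum in $[1/2,1[$ implies $\|P\|^{2T}\lesssim T^{-b}P(1)^{2T}$. In all cases,
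\begin{equation}\label{eq:sup}
\|P\|^{2T}\asymp N^{\max\{a,b\}}I .
\end{equation}
These bounds also exclude an interior maximum once $T$ exceeds a constant. If $b<a$, then \eqref{eq:ends} gives $\|P\|=|P(0)|<|P(-\mu)|$ for $T\ge T_0$, which is the last assertion.

\emph{Step 3: a lower bound at $-\mu$.} Set $\varepsilon=1/(2+N\mu)$, so that $\varepsilon T\gamma_K\le2$. Every $Q$ of degree at most $K$ satisfies
\begin{equation}\label{eq:shift}
\varepsilon\int Q^{2T}\frac ws\,ds\lesssim\int Q^{2T}\frac w{s+\mu}\,ds\le\int Q^{2T}\frac ws\,ds .
\end{equation}
Indeed, Lemma~\ref{lem:nik} with $(\alpha,\beta)=(a,b+1)$ shows that $[0,c/N]$ carries at most half of the last integral, for a small constant $c$. Outside this interval, $s/(s+\mu)\gtrsim\varepsilon$.

We apply \eqref{eq:chris} at $-\mu$ to the polynomial of Lemma~\ref{lem:test} with parameters $(a,\varepsilon)$. Together with \eqref{eq:shift}, this gives
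\begin{equation}\label{eq:low}
P(-\mu)^{2T}\gtrsim\frac{e^{2T(1-2\varepsilon)\gamma_K}\,\varepsilon I}{\varepsilon^{-3a}N^{-a}}\gtrsim\varepsilon^{3a+1}e^{2T\gamma_K}N^aI .
\end{equation}

\emph{Step 4: an upper bound at $-\mu$.} Let $L_0,\dots,L_K$ be the Lagrange basis at the points $\xi_j=(1-\varepsilon)\sin^2(j\pi/(2K))$. The sign of $L_j(-\mu)$ is $(-1)^j$, which is also the value of $\Ch_K(1-2s/(1-\varepsilon))$ at $\xi_j$. Hence, by concavity of $\gamma_K$,
\[
\Lambda:=\sum_j|L_j(-\mu)|=e^{\gamma_K(\mu/(1-\varepsilon))}\le e^{\gamma_K(\mu)/(1-\varepsilon)},\qquad\text{so that}\quad\Lambda^{2T}\lesssim e^{2T\gamma_K}.
\]
By the barycentric formula for Chebyshev points, the probabilities $\pi_j=|L_j(-\mu)|/\Lambda$ are proportional to $1/(\xi_j+\mu)$, with an extra factor $1/2$ for $j\in\{0,K\}$. Thus $\pi_j\le\pi_j/\pi_0\le2\mu/\xi_j$ for $j\ge1$. For these indices, $N\xi_j\ge j^2/2$ and $1-\xi_j\ge\varepsilon$, so Lemma~\ref{lem:nik} gives $P(\xi_j)^{2T}\lesssim\varepsilon^{-b}(N\xi_j)^{1/2-a}N^aI$. By Jensen's inequality,
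\begin{align}
P(-\mu)^{2T}\le\Lambda^{2T}\sum_j\pi_jP(\xi_j)^{2T}
&\lesssim e^{2T\gamma_K}N^aI\Big(1+\varepsilon^{-b}N\mu\sum_{j\ge1}j^{-1-2a}\Big)\nonumber\\
&\lesssim\varepsilon^{-b-1}e^{2T\gamma_K}N^aI.\label{eq:up}
\end{align}
Combining \eqref{eq:delta}, \eqref{eq:sup}, \eqref{eq:low} and \eqref{eq:up} yields \eqref{eq:law}.
\end{proof}

The first consequence answers the question in the title.
\begin{corollary}\label{cor:count}
Under Assumption~\ref{ass:smooth} with $b>a$, there are constants $C$, $N_0$ and $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and all $K,T\ge1$:
\begin{enumerate}
\item if $2T\gamma_K\ge(b-a)\log\kappa+C\log\log\kappa$, then $\delta_{K,T}<1$;
\item if $2T\gamma_K\le(b-a)\log\kappa-C\log\log\kappa$ and $K^2T\ge N_0$, then $\delta_{K,T}>1$.
\end{enumerate}
When $h$ is constant, one can take $N_0=1$.
\end{corollary}
For $K=o(\sqrt\kappa)$, we have $\gamma_K\sim2K^2/\kappa$, and the transition occurs at $T\sim T_*$, where
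\begin{equation}\label{eq:Tstar}
T_*=\frac{b-a}{4}\cdot\frac{\kappa\log\kappa}{K^2}.
\end{equation}
For fixed $T$, it occurs at the depth $K\sim(b-a)\sqrt\kappa\log\kappa/(4T)$.
\begin{proof}
Let $X=2T\gamma_K$. For $\mu\le1$, we have $\min\{N\mu,\sqrt{N\mu}\}\lesssim X\le4N\mu$, so the error in \eqref{eq:law} is $O(\log(2+X))$. Since $N\le\kappa(2+N\mu)$, we get
\[
2T\log\delta_{K,T}\le(b-a)\log\kappa-X+O(\log(2+X)),
\]
which gives the first claim. If $N\mu\ge1$, then $N\ge\kappa/2$, so the reverse inequality also holds, which gives the second claim. If $N\mu\le1$, then $2T\log\delta_{K,T}=(b-a)\log N+O(1)$, which is positive for $N\ge N_0$. For constant $h$, Theorem~\ref{th:exact} covers the finitely many pairs with $K^2T<N_0$.
\end{proof}

The second consequence describes how long an expansive learned block can be run at inference.
\begin{corollary}\label{cor:horizon}
Under Assumption~\ref{ass:smooth} with $b>a\ge1/2$, suppose that $N\mu\le1$. For $\omega\ge1$ such that $\omega T$ is an integer,
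\[
\mathcal R_{\omega T}\asymp N^{-a}\big(1+N^{(\omega-1)(b-a)-1}\big),
\]
with constants that may also depend on $\omega$.
\end{corollary}
As $N$ grows, the accuracy reached in training is thus preserved, up to a constant factor, exactly for $\omega\le1+1/(b-a)$.
\begin{proof}
Let $p=P/P(-\mu)$. By \eqref{eq:ends}, \eqref{eq:low} and \eqref{eq:up},
\[
p(0)^{2T}\asymp1,\qquad p(1)^{2T}\asymp N^{b-a},\qquad\int p^{2T}m\,ds\asymp N^{-a}.
\]
By \eqref{eq:shift} with $\omega T$ in place of $T$, we have $\mathcal R_{\omega T}\asymp\int p^{2\omega T}(1-s)m\,ds$. The lower bound follows from Lemma~\ref{lem:nik} at $s=0$ and $s=1$, with $\omega T$ in place of $T$ and $(\alpha,\beta)=(a,b+1)$.

For the upper bound, it suffices to show that $(p^{2T})^{\omega-1}(1-s)\lesssim1+N^{(\omega-1)(b-a)-1}$ on $[0,1]$. We use Lemma~\ref{lem:nik} with $(\alpha,\beta)=(a,b)$. For $s\le1/2$, it gives $p^{2T}\lesssim(1+Ns)^{1/2-a}\le1$. For $s\ge1/2$, it bounds the left-hand side by a multiple of $(N^{1/2-a}v^{1/2-b})^{\omega-1}v$, where $v=1-s+1/N\in[1/N,2]$. This power of $v$ is maximal at $v=1/N$ or $v=2$, which gives the claim.
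\end{proof}

\subsection{Irregular spectra}
The spectral density of a convolution usually has interior singularities. At fixed depth, they do not affect the threshold.
\begin{assumption}\label{ass:rough}
For some $a>0$ and $b>-1$, we have $w([0,t])\asymp t^{a+1}$ and $w([1-t,1])\asymp t^{b+1}$ for $t\in\,]0,1]$. On every compact subset of $]0,1[$, $w$ dominates a positive multiple of the Lebesgue measure.
\end{assumption}
\begin{theorem}\label{th:rough}
Fix $K$ and a weight satisfying Assumption~\ref{ass:rough}. There is $T_0$, independent of $\mu$, such that:
\begin{enumerate}
\item if $b<a$, then $\delta_{K,T}<1$ for all $T\ge T_0$ and $\mu>0$;
\item if $b>a$, then for every $\varepsilon>0$ and all large $\kappa$, we have $\delta_{K,T}>1$ for $T_0\le T\le(1-\varepsilon)T_*$, and $\delta_{K,T}<1$ for $T\ge(1+\varepsilon)T_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Here constants depend on $K$ and $w$. Since $w$ has full support, the $L^{2T}(w)$ norms converge to $\|\cdot\|$ as $T\to\infty$, locally uniformly on the polynomials of degree at most $K$. Hence $P$ tends to the monic Chebyshev polynomial $\overline P$ of $[0,1]$, as in P\'olya's algorithm.

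Let $0=\xi_0<\dots<\xi_K=1$ be the points where $|\overline P|$ is maximal. Let $U_j$ be disjoint closed intervals that are neighborhoods of them in $[0,1]$ and contain no zero of $\overline P$. Set $J=\int P^{2T}dw$. Then $J^{1/(2T)}\to\|\overline P\|$, so the integral of $|P|^{2T-1}$ outside $\bigcup_jU_j$ is $o(J)$. Every weak cluster point of $P^{2T}dw/J$ is thus a probability measure with masses $\pi_j$ at the $\xi_j$. By \eqref{eq:orth}, $\sum_j(-1)^j\pi_jQ(\xi_j)=0$ whenever $\deg Q<K$. If one $\pi_j$ vanished, interpolation at the other $K$ points would make them all vanish. Hence $\int_{U_j}P^{2T}dw\asymp J$ for large $T$.

On $U_0$ we have $\log|P(0)/P(s)|\asymp s$, and on $U_K$ we have $\log|P(1)/P(s)|\asymp1-s$. Therefore
\[
P(0)^{2T}T^{-a-1}\asymp J\asymp P(1)^{2T}T^{-b-1}.
\]
An interior maximum $\xi$ of $|P|$ lies between two zeros, hence in a fixed compact subset of $]0,1[$. Since $P'(\xi)=0$ and $P''$ is bounded, we get $J\gtrsim P(\xi)^{2T}T^{-1/2}$. Then $P(\xi)^{2T}\lesssim T^{-a-1/2}P(0)^{2T}$, which is impossible for large $T$.

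If $b<a$, we conclude that $\|P\|=|P(0)|$ for large $T$, which proves the first claim. If $b>a$, then for large $T$,
\[
2T\log\delta_{K,T}=(b-a)\log T+O(1)-2T\sum_k\log(1+\mu/z_k),
\]
where $\sum_k1/z_k\to|\overline P'(0)/\overline P(0)|=2K^2$. For $\mu\le1$ and $T_0\le T\le\kappa$, the last term is bounded, so the right-hand side is positive if $T_0$ is large. For $T\ge\kappa$ and $\kappa\to\infty$, it equals $(1+o(1))(b-a)\log T-(1+o(1))4K^2T/\kappa$. The second claim follows, since $T/\log T$ is increasing and $\log T_*\sim\log\kappa$.
\end{proof}

\section{Examples}\label{sec:examples}
The examples below are large-dimensional limits, in the following sense. Suppose that training uses one fixed matrix $A_n$ with $\|A_n\|\le1$, whose spectral distribution converges weakly to $\rho$, and that $w$ has support $[0,1]$. The convex functionals defining $P$ then converge locally uniformly, so their minimizers converge too. The eigenvalues become dense in $[0,1]$. For fixed $(K,T,\mu)$, the Lipschitz constant of the learned block thus tends to $\delta_{K,T}$, and each strict inequality between $\delta_{K,T}$ and $1$ holds for all large $n$.

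\subsection{Square Gaussian matrices}
\textbf{Forward model --} Let $A_n=G_n/\|G_n\|$, where $G_n$ is an $n\times n$ matrix with independent standard Gaussian entries. Almost surely, the limiting density is $\frac2\pi s^{-1/2}(1-s)^{1/2}$ \cite{bai}.

\medskip\noindent\textbf{Results --} From $x_0=0$, we have $a=b=1/2$. This is the boundary case of Theorem~\ref{th:exact}, and the learned block is always a contraction.

From the back-projection, we have $a=1/2$ and $b=5/2$. For $K=o(\sqrt\kappa)$, contraction requires about $\kappa\log\kappa/(2K^2)$ restarts. As long as $K^2T\mu\le1$, we have $\delta_{K,T}^T\asymp K^2T$, and Corollary~\ref{cor:horizon} gives
\[
\mathcal R_T\asymp(K^2T)^{-1/2},\qquad\mathcal R_{2T}\asymp(K^2T)^{1/2}.
\]
Doubling the number of restarts at inference thus replaces the excess risk by its reciprocal, up to constants.

\subsection{Motion blur}
\textbf{Forward model --} Let $A_n$ average 25 consecutive pixels along one direction, as for each color channel in \cite[Section~4.2]{retune}, with periodic boundary conditions. Then $\rho$ is the law of $\big(\sin(25t)/(25\sin t)\big)^2$ for $t$ uniform on $[0,\pi]$. This function is Lipschitz and maps onto $[0,1]$, so $\rho$ dominates a multiple of the Lebesgue measure. Its zeros and its global maxima are nondegenerate, so $\rho([0,t])\asymp\rho([1-t,1])\asymp t^{1/2}$.

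\medskip\noindent\textbf{Results --} Assumption~\ref{ass:rough} holds with $a=1/2$. We have $b=-1/2$ from zero and $b=3/2$ from the back-projection, and Theorem~\ref{th:rough} applies. Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{llccl}
\toprule
Forward model & Initialization & $a$ & $b$ & Restarts needed for contraction\\
\midrule
Gaussian & zero & $1/2$ & $1/2$ & any $T\ge1$\\
Gaussian & back-projection & $1/2$ & $5/2$ & $\sim\kappa\log\kappa/(2K^2)$\\
Motion blur & zero & $1/2$ & $-1/2$ & bounded independently of $\kappa$\\
Motion blur & back-projection & $1/2$ & $3/2$ & $\sim\kappa\log\kappa/(4K^2)$\\
\bottomrule
\end{tabular}
\caption{Number of training restarts from which the learned block is a contraction, for fixed $K$ and $\kappa\to\infty$.}\label{tab}
\end{table}

\noindent\textbf{Shared step-size --} In the experiments of \cite{retune}, the $K$ layers share one step-size. By \eqref{eq:risk}, this is the problem of depth $1$ with $KT$ restarts. For $b>a$, the threshold then becomes $KT\sim(b-a)\kappa\log\kappa/4$.

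\section{Conclusion}
For linear Gaussian inverse problems, the contraction of the block learned by \RT\ is governed by the initial error at the two edges of the spectrum. If the largest eigenvalues carry enough of this error, a bounded number of restarts suffices. If they carry too little, training lets these modes grow in exchange for faster progress on the slow ones. It then takes of order $\kappa\log\kappa/K^2$ restarts to remove the instability. An initialization that already solves the well-conditioned part of the problem is enough to produce this behavior.

\medskip\noindent\textbf{Future work.} Our analysis concerns the population gradient and a quadratic prior matched to the data. It does not cover nonlinear proximity operators or neural denoisers, for which $\gR$ need not be a gradient. The case $a=b$ with a general weight also remains open, as does a version of Theorem~\ref{th:rough} that is uniform in the depth.

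\section{Appendix}
For fixed $T$, estimates of the following kind are standard \cite{nevai,mastroianni}. We need them with constants independent of $T$, at the scale $N=K^2T$.

\begin{lemma}\label{lem:nik}
Let $\alpha,\beta>0$. There is $C=C(\alpha,\beta)$ such that, for all $K,T\ge1$, $\deg Q\le K$ and $s\in[0,1]$,
\[
Q(s)^{2T}\le C\sqrt N\,\Big(s+\frac1N\Big)^{\frac12-\alpha}\Big(1-s+\frac1N\Big)^{\frac12-\beta}\int_0^1Q(v)^{2T}v^{\alpha-1}(1-v)^{\beta-1}dv .
\]
\end{lemma}
\begin{proof}
Assume that $Q\ne0$, and let $q(t)=Q(\sin^2t)$. The integral equals that of $q^{2T}W$ over a period of length $\pi$, where $W(t)=|\sin t|^{2\alpha-1}|\cos t|^{2\beta-1}$. Set
\[
W_N(t)=\big(|\sin t|+N^{-1/2}\big)^{2\alpha-1}\big(|\cos t|+N^{-1/2}\big)^{2\beta-1}.
\]
Let $t_0$ maximize $q^{2T}W_N$, and normalize $q(t_0)=1$. We must show that the integral is $\gtrsim N^{-1/2}W_N(t_0)$.

Fix an integer $d\ge|2\alpha-1|+|2\beta-1|$. Since $|\sin|$ and $|\cos|$ are $1$-Lipschitz, $W_N(t_0)\le(1+\sqrt N|t|)^dW_N(t_0+t)$. By Bernoulli's inequality,
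\[
|q(t_0+t)|\le(1+\sqrt TK|t|)^{d/(2T)}\le(1+K|t|)^d .
\]
The entire function $F(t)=q(t_0+t)\,(\sin(Kt)/(Kt))^d$ has exponential type at most $(d+2)K$, and $|F|\le2^d$ on $\mathbb R$. Bernstein's inequality gives $|F''|\lesssim K^2$. On the half-line where $tF'(0)\ge0$, we therefore have $|q(t_0+t)|\ge F(t)\ge1-CK^2t^2$.

Hence $q^{2T}\ge1/2$ on an interval $U$ with endpoint $t_0$ and length $c/\sqrt N$, for a constant $c\in\,]0,1]$. At least half of $U$ lies at distance at least $|U|/8$ from $\frac\pi2\mathbb Z$. On that part, $W\asymp W_N\gtrsim W_N(t_0)$, which concludes the proof.
\end{proof}

\begin{lemma}\label{lem:test}
Let $\alpha>0$. There is $C=C(\alpha)$ such that, for all $K,T\ge1$ and $\varepsilon\in\,]0,1/2]$, some polynomial $Q$ of degree at most $K$ satisfies
\[
\int_0^1Q^{2T}s^{\alpha-1}ds\le C\varepsilon^{-3\alpha}N^{-\alpha}\qquad\text{and}\qquad(\forall\mu\ge0)\quad Q(-\mu)\ge e^{(1-2\varepsilon)\gamma_K(\mu)}.
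\]
\end{lemma}
\begin{proof}
Let $d=\lceil\alpha\rceil$. If $\varepsilon K<d$, take $Q(s)=(1-\varepsilon)\Ch_K(1-2s)+\varepsilon(1-s)$. Then $|Q|\le1-\varepsilon s$ on $[0,1]$, so the integral is at most $\Gamma(\alpha)(2\varepsilon T)^{-\alpha}$, where $T>\varepsilon^2N/d^2$. Moreover, $Q(-\mu)\ge(1-\varepsilon)e^{\gamma_K}+\varepsilon\ge e^{(1-\varepsilon)\gamma_K}$.

If $\varepsilon K\ge d$, let $l=\lfloor\varepsilon K/d\rfloor+1\ge2$. Consider the Fej\'er polynomial, of degree $l-1$,
\[
F(s)=\frac{1-\Ch_l(1-2s)}{2l^2s}=1-\frac2{l^2}\sum_{j,k=1}^l\sin^2((j-k)t),\qquad s=\sin^2t,\quad t\in[0,\pi/2].
\]
We have $0\le F(s)\le1/(1+cl^2s)$ on $[0,1]$, for an absolute constant $c>0$. This follows from the first expression when $l^2s\ge2$. When $l^2s\le2$, it follows from the second, because then $lt\le\pi/\sqrt2$. By convexity of $\Ch_l$ on $[1,\infty[$, we also have $F(-\mu)\ge1$.

Take $Q(s)=\Ch_{K'}(1-2s)F(s)^d$, where $K'=K-d(l-1)\ge(1-\varepsilon)K$. By Bernoulli's inequality and $l>\varepsilon K/d$,
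\[
\int_0^1Q^{2T}s^{\alpha-1}ds\le\int_0^\infty(1+cl^2Ts)^{-2d}s^{\alpha-1}ds\lesssim(l^2T)^{-\alpha}\lesssim\varepsilon^{-2\alpha}N^{-\alpha}.
\]
Finally, $v\mapsto\log\cosh\sqrt v$ is concave and vanishes at $0$. Hence $\log Q(-\mu)\ge\gamma_{K'}\ge(1-\varepsilon)^2\gamma_K\ge(1-2\varepsilon)\gamma_K$.
\end{proof}

\end{document}
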